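\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf Superadditivity and Mechanistic Interaction:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Berzuini and Dawid showed that, under monotonicity and
conditional independence assumptions, superadditivity of the observed
risks for two dichotomised factors reveals a synergistic departure
from the ``noisy OR'' model. We give a direct proof in two steps. The
observed $2\times2$ table is an average of interventional $2\times2$
tables, so one of these is superadditive. That table exhibits
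interaction, because a larger fall from a lower starting point is a
larger proportional fall. The argument does not need the uniform
positivity condition of the original theorem. It also shows that the
companion criterion of excess risk needs no monotonicity assumption.
\end{abstract}

\section{Introduction}

Suppose that two exposures, $A$ and $B$, can each raise the chance of
an event $Y=1$, and that a study records only whether each exposure
was low (level $0$) or high (level $1$). We would like to learn from
such data whether one exposure can strengthen the action of the other.

Write $S_{ijc}$ for the observational probability of escaping the
event, when $A$ is at level $i$, $B$ is at level $j$, and some
observed covariates $C$ equal $c$. Two familiar signs of synergy are
\begin{align}
  \text{\emph{Superadditivity:}}\qquad
  & S_{10c}+S_{01c}-S_{11c}-S_{00c}>0, \label{super}\\
  \text{\emph{Excess risk:}}\qquad
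  & S_{10c}+S_{01c}-S_{11c}>1. \label{excess}
\end{align}
The main result of \citet{BD}, hereafter BD, is their Theorem~4.1. It
gives conditions under which \eqref{super}, an additive inequality
about coarse observational data, implies mechanistic interaction, a
multiplicative inequality about interventions on the underlying
exposures.

We prove that theorem by a shorter route and with one hypothesis
fewer. Sections~\ref{sec:notation} and~\ref{sec:interaction} recall
BD's framework, keeping their numbering of the conditions. The proof,
which relies on no outside result, is in \S\,\ref{sec:main}.
Section~\ref{sec:related} compares it with the original and credits
the ideas it draws on.

\section{Assumptions and notation}
\label{sec:notation}

The outcome $Y$ is binary. A set $W$ of \emph{context variables} is
split as $W=(C,U)$, where $C$ is observed and $U$ need not be; either
part may be empty. A non-random \emph{regime indicator} $\sigma_{AB}$
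records how $A$ and $B$ get their values. It equals $ab$ if they are
set to $(a,b)$ by intervention, and $\emptyset$ if they are merely
observed. The response to intervention is described by the measurable
function
\[
  \pi_w(a,b):=P(Y=0\mid W=w,\ \sigma_{AB}=ab),
\]
written $\pi_{cu}(a,b)$ when $w=(c,u)$. There are two structural
conditions.

\begin{condition}\label{c:order}
  Each of $A$ and $B$ is a scalar variable, either continuous or
  ordered categorical.
\end{condition}

\begin{condition}\label{c:mono}
  In every context $w$, the function $\pi_w(a,b)$ is non-increasing in
  $a$ and non-increasing in $b$.
\end{condition}

\section{Mechanistic interaction}
\label{sec:interaction}

In a noisy OR model, $\pi_w(a,b)$ is a function of $(a,w)$ times a
function of $(b,w)$. A given increase in one factor then cuts the
chance of escape by the same proportion at every value of the other.
Interaction means that the proportional cut is sometimes greater at a
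higher value of the other factor. BD's Definition~3.1 says this
without denominators.

\begin{definition}
  The factors $A$ and $B$ \emph{interact mechanistically} relative to
  $W$, written $A*B\,[W]$, if
  \begin{equation}\label{inter}
    \pi_w(a,b)\,\pi_w(a',b')<\pi_w(a',b)\,\pi_w(a,b')
  \end{equation}
  for some context $w$ and some values $a>a'$ and $b>b'$.
\end{definition}

\section{Identification from observational data}

\subsection{Causal conditions}

Three conditional independence assumptions connect $\pi$ with the data.

\begin{condition}\label{c:unconf}
  $Y\indep\sigma_{AB}\mid(A,B,W)$.
\end{condition}

\begin{condition}\label{c:U}
  $U\indep(A,B,\sigma_{AB})\mid C$.
\end{condition}

\begin{condition}\label{c:AB}
  $A\indep B\mid(C,\sigma_{AB})$.
\end{condition}

We need them only in a single stratum $C=c$. There,
Condition~\ref{c:unconf} says that $\pi$ also gives the observational
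distribution of the outcome:
\begin{equation}\label{transfer}
  P(Y=0\mid A=a,\,B=b,\,U=u,\,C=c,\,\sigma_{AB}=\emptyset)=\pi_{cu}(a,b).
\end{equation}
Condition~\ref{c:U} makes $U$ independent of $(A,B)$ in the stratum,
and Condition~\ref{c:AB} makes $A$ independent of $B$. Together they
make $A$, $B$ and $U$ mutually independent there.

\subsection{Main theorem}
\label{sec:main}

Choose thresholds $\tau_A$ and $\tau_B$, and let $\alpha$ and $\beta$
be the indicators of $A>\tau_A$ and $B>\tau_B$. The quantities in
\eqref{super} and \eqref{excess} are
\[
  S_{ijc}:=P(Y=0\mid\alpha=i,\,\beta=j,\,C=c,\,\sigma_{AB}=\emptyset),
  \qquad i,j\in\{0,1\}.
\]
For these to be defined, each of the four cells is understood to have
positive probability in the stratum.

\begin{theorem}\label{main}
  Let Conditions~\ref{c:order} and~\ref{c:mono} hold. If
  Conditions~\ref{c:unconf}--\ref{c:AB} and superadditivity
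  \eqref{super} hold in a stratum $C=c$, then $A*B\,[W]$.
\end{theorem}

This is BD's Theorem~4.1 without its \emph{uniform positivity}
hypothesis, which asks that $\pi_{cu}(\tau_A,\tau_B)>0$ for every $u$.

\begin{proof}
  Work in the observational regime, given $C=c$. Draw five independent
  variables $A_0,A_1,B_0,B_1,V$, where $A_i$ is distributed as $A$
  given $\alpha=i$, $B_j$ as $B$ given $\beta=j$, and $V$ as $U$. Thus
  $A_0<A_1$ and $B_0<B_1$. Put
  \[
    p_{ij}:=\pi_{cV}(A_i,B_j).
  \]
  Since $A$, $B$ and $U$ are mutually independent, their joint
  distribution given $\alpha=i$, $\beta=j$ is that of $(A_i,B_j,V)$.
  So, by \eqref{transfer},
  \begin{equation}\label{average}
    S_{ijc}=\E(p_{ij}).
  \end{equation}

  Superadditivity now reads $\E(p_{00}-p_{01})<\E(p_{10}-p_{11})$, so
  we can fix a realisation with $p_{00}-p_{01}<p_{10}-p_{11}$. By
  Condition~\ref{c:mono} the left side is non-negative, which forces
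  $p_{10}>0$. The same condition gives $p_{10}\le p_{00}$. Hence
  \begin{equation}\label{fractions}
    \frac{p_{00}-p_{01}}{p_{00}}
    \;\le\;\frac{p_{00}-p_{01}}{p_{10}}
    \;<\;\frac{p_{10}-p_{11}}{p_{10}},
  \end{equation}
  and so $p_{11}p_{00}<p_{01}p_{10}$. This is \eqref{inter} with
  $w=(c,V)$ and $(a,a',b,b')=(A_1,A_0,B_1,B_0)$.
\end{proof}

BD's two corollaries also follow from \eqref{average}, again without
uniform positivity.

\begin{cor}\label{binary}
  When $A$ and $B$ are binary, Condition~\ref{c:AB} may be omitted
  from Theorem~\ref{main}.
\end{cor}

\begin{proof}
  Now $A_i=i$ and $B_j=j$ are constants, so Condition~\ref{c:U} alone
  gives $(A,B,U)$ the distribution of $(A_i,B_j,V)$ in cell $(i,j)$.
  Condition~\ref{c:AB} had no other use.
\end{proof}

\begin{cor}\label{nomono}
  If excess risk \eqref{excess} is assumed in place of
  superadditivity, Condition~\ref{c:mono} may be omitted from
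  Theorem~\ref{main} and from Corollary~\ref{binary}.
\end{cor}

\begin{proof}
  Equation~\eqref{average} did not use Condition~\ref{c:mono}. With
  \eqref{excess}, it yields a realisation where
  $p_{10}+p_{01}-p_{11}>1$. Since $(1-p_{10})(1-p_{01})\ge0$,
  \[
    p_{11}p_{00}\le p_{11}<p_{10}+p_{01}-1\le p_{01}p_{10}. \qedhere
  \]
\end{proof}

\noindent{\bf Comment.} BD's version of Corollary~\ref{nomono} still
requires each effect to be monotonic, in a direction that may be
unknown (their Condition~6). For the conclusion \eqref{inter}, this
too is unnecessary.

\section{Examples}

In both examples $W$ is empty, and $Y$ is the same function of $(A,B)$
in every regime. Conditions~\ref{c:order}--\ref{c:U} hold in each.

\begin{ex}
  Dropping uniform positivity admits new cases. Let $A$ and $B$ be
  independent and uniform on $(0,1)$, let $Y=1$ exactly when both
  exceed $1/4$, and take $\tau_A=\tau_B=1/2$. Then
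  \[
    S_{00}=3/4,\qquad S_{01}=S_{10}=1/2,\qquad S_{11}=0,
  \]
  so superadditivity holds. Uniform positivity fails, because
  $\pi(1/2,1/2)=0$, but Theorem~\ref{main} applies. Every realisation
  with $A_0,B_0\le1/4$ has $p_{00}=p_{01}=p_{10}=1$ and $p_{11}=0$, and
  so exhibits the interaction.
\end{ex}

\begin{ex}
  Condition~\ref{c:AB}, by contrast, cannot be dropped in general. Let
  $(A,B)$ be uniform on the four points $(0,0)$, $(0,1)$, $(1,0)$ and
  $(2,1)$, let $Y=1$ exactly when $A=2$, and take $\tau_A=\tau_B=0$.
  Then $S_{00}=S_{01}=S_{10}=1$ and $S_{11}=0$, so both \eqref{super}
  and \eqref{excess} hold. Yet $\pi(a,b)$ does not depend on $b$, and
  the two sides of \eqref{inter} are always equal. Here
  \eqref{average} fails: no single variable $A_1$ can represent high
  values of $A$ at both levels of $B$.
\end{ex}

\section{Related work}
\label{sec:related}

The framework, the theorem and the original forms of both corollaries
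are due to BD, and theirs is the only earlier proof known to us. Our
comparison is with the arXiv text; we have not examined the journal
version.

BD argue by contradiction. After selecting a value of $U$, they bound
$\pi$ in each of the four cells by a product of its values on the
lines $a=\tau_A$ and $b=\tau_B$. They introduce four auxiliary
averages along these lines, and integrate the bounds to get four
product inequalities. They then combine these, factorise the result,
and contradict its sign by comparing each average with
$\pi_{cu}(\tau_A,\tau_B)$. That number multiplies all four cell
probabilities, which is why they assume it positive.

The saving here comes from reversing the order of the work. BD carry a
multiplicative inequality through the averaging over $A$ and $B$. We
undo the averaging first, while the inequality is still linear. The
threshold lines, the auxiliary averages, the four bounds and the
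positivity hypothesis are then not needed, and only \eqref{fractions}
remains.

Both of our steps have precedents. Passing from a positive average
contrast to a unit with a positive contrast is the basic argument for
binary exposures in the sufficient cause literature \citep{VR}, where
excess risk likewise needs no monotonicity. \citet{VCA} treat
dichotomised continuous exposures in the potential outcome framework.
Closest to \eqref{average} is the product integral for each cell in
\citet[equation~(4) of the arXiv version]{BDdet}. They use it, for
deterministic outcomes, to extract suitable exposure values one at a
time. Merging such integrals by means of independent draws is the
classical device behind Chebyshev's inequality for similarly ordered
functions \citep{HLP}.

Step \eqref{fractions} is the contrapositive of a standard fact: a
non-negative log-supermodular function that is monotonic in the same
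direction in each argument is supermodular \citep[see][]{Topkis}. The
corresponding comparison of additive and product synergy is studied by
\citet{WH}. We claim neither ingredient as new. Our contribution is to
show that together they prove BD's theorem, under weaker assumptions.

\section{Discussion}

The proof separates the roles of the assumptions. The causal
conditions serve only to express the observed table as an average of
interventional tables. Monotonicity serves only to turn an additive
comparison into a proportional one within a single table. The
thresholds do no more than put the two draws of each factor in order,
which explains why any dichotomisation may be used.

\end{document}
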